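# Classical Multidimensional Scaling with Randomly Missing Distances: Global Convergence Theory

Claude

*Autonomous unpublished manuscript*

## Summary

Classical multidimensional scaling can be extended to incomplete data by treating the missing squared dissimilarities as optimization variables. Trosset (2002) showed that an accumulation point of gradient projection on the resulting problem is stationary, provided that the objective function is differentiable there. We replace stationarity with global optimality when the data are exact distances between randomly sampled pairs of $n$ well-spread points and the missing entries are unconstrained. With high probability, order $n\log n$ distances suffice for the true distance matrix to be the only local minimizer, and for a damped form of variable alternation to converge to it from almost every starting point. This order is optimal. With order $n^{5/3}(\log n)^{2/3}$ distances, gradient projection and undamped alternation converge to the true matrix from every starting point, with no differentiability hypothesis. Convergence is eventually linear. No regularizer, special initialization, or extra dimension is used.

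## 1 Introduction

Classical multidimensional scaling (MDS), due to Torgerson (1952) and Gower (1966), recovers a configuration from its interpoint distances by one spectral decomposition. If some distances are missing, then one can minimize the classical error, or *strain*, over their possible values. Trosset (2000, 2002) developed this approach and its convergence theory. The problem is not convex, and that theory does not say when the algorithms find the correct configuration. This paper answers the question for randomly sampled distances.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $*$ for the Hadamard product. The vector of ones is $\mathbf 1$. The rows of a configuration matrix $X$ are $x_1,\dots,x_n$, and eigenvalues are listed in decreasing order.

**Definition 1** *A matrix $X$ is centered if $\mathbf 1'X=0$. A square matrix is hollow if its diagonal is zero.*

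Let $\mathcal S$ be the space of centered symmetric $n\times n$ matrices. Double centering,
$$\tau(\Delta)=-\tfrac12(I-\mathbf 1\mathbf 1'/n)\,\Delta\,(I-\mathbf 1\mathbf 1'/n),$$
maps the hollow symmetric matrices bijectively onto $\mathcal S$. If $T=\tau(\Delta)$, then $\delta_{ij}=t_{ii}+t_{jj}-2t_{ij}$.

**Definition 2** *Let $\Omega_n(p)$ be the set of positive semidefinite $n\times n$ matrices of rank at most $p$. For $T\in\mathcal S$, let $F_p(T)$ be the squared distance from $T$ to $\Omega_n(p)$, and let $\Pi(T)$ be the set of nearest points.*

The elements of $\Pi(T)$ are obtained from spectral decompositions of $T$ by retaining the positive parts of the $p$ largest eigenvalues. Thus every $B\in\Pi(T)$ is centered and satisfies
$$(T-B)B=0,\qquad T-B\preceq\lambda_p(B)I. \tag{1}$$

Let $Y$ be a centered $n\times p$ configuration, let $\Delta^\circ=[|y_i-y_j|^2]$, and let $B^\circ=YY'=\tau(\Delta^\circ)$. We observe $\delta^\circ_{ij}$ for the pairs $ij$ in a set $E$. Let $\mathcal C$ be the set of hollow symmetric matrices that agree with $\Delta^\circ$ on $E$, and consider
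$$\begin{array}{ll}\text{minimize}&F_p\circ\tau(\Delta)\\ \text{subject to}&\Delta\in\mathcal C.\end{array}\tag{2}$$
This is Trosset's (2002) Problem (19) for distance matrix completion, except that we do not constrain the missing entries to be nonnegative.

Let $\mathcal A=\tau(\mathcal C)$, and let $P_{\mathcal A}$ denote projection into $\mathcal A$. We study three methods. In each, $T^k=\tau(\Delta^k)$ and $B^k$ is any element of $\Pi(T^k)$.

- *Variable alternation* starts in $\mathcal A$ and sets $T^{k+1}=P_{\mathcal A}B^k$.
- *Gradient projection* starts in $\mathcal A$ and subtracts $2t_k(B^k-T^k)_{ij}$ from each unobserved off-diagonal entry of $\Delta^k$. The step $t_k$ is either found by exact line search or fixed at some $t\in(0,1)$.
- *Damped alternation* starts anywhere in $\mathcal S$ and, for fixed $\alpha,\beta\in(0,1)$, sets
$$T^{k+1}=(1-\alpha)T^k+\alpha\left[(1-\beta)B^k+\beta P_{\mathcal A}B^k\right].$$

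The first two methods were analyzed by Trosset (2002). His Theorem 5 concerns the fixed points of alternation. His Theorem 7, the stronger result, is as follows.

**Theorem 1 (Trosset)** *Apply gradient projection with exact line search to $F_p\circ\tau$ on a closed convex set of dissimilarity matrices. Any accumulation point at which $F_p\circ\tau$ is differentiable is a constrained stationary point. Accumulation points exist if the level sets are bounded.*

Later work gives convergence of entire sequences to critical points for semialgebraic problems (Attouch, Bolte, Redont, and Soubeyran, 2010). It does not identify the limit as a global minimizer. Some hypothesis on $E$ is needed for that, because completion in a fixed dimension is NP-hard (Saxe, 1979).

For random $E$, Tasissa and Lai (2019) proved exact recovery by a convex relaxation. Smith, Cai, and Tasissa (2024) and Li and Sun (2025) proved it for nonconvex methods started from spectral estimates. Li and Sun use $O(n\log n)$ distances and trim the iterates at each step.

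Results that exclude nonglobal minimizers have concerned other objective functions. The squared stress criterion can have nonglobal minimizers in dimension $p$ even when no distances are missing (Song et al., 2025; Criscitiello, McRae, Rebjock, and Boumal, 2025). For complete data, raising the dimension removes them (Criscitiello et al., 2025; Criscitiello, 2026), and one extra dimension suffices (Yan and Zhao, 2026). For ordinary matrix completion, Ge, Lee, and Ma (2016), Ge, Jin, and Zheng (2017), and Chen and Li (2019) excluded nonglobal minimizers by adding a penalty on long rows. We show that the strain criterion needs neither device.

**Assumption 1** *The configuration satisfies $|y_i|\le1$ and $Y'Y\succeq\sigma nI$ for some $\sigma>0$. Each pair belongs to $E$ independently with probability $q$, and*
$$d:=nq\ge C_0\left(\sigma^{-2}\log n+\sigma^{-120}\right).$$

The bound on $|y_i|$ only fixes the scale, and $\sigma$ measures how well the points are spread. Notice that $p\le1/\sigma$. Our main result is the following.

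**Theorem 2** *There are absolute constants $C_0$ and $C_1$ such that, under Assumption 1, the following statements hold with probability at least $1-1/n$.*

*(a) The only local minimizer of Problem (2) is $\Delta^\circ$.*

*(b) For any $\alpha,\beta\in(0,1)$, damped alternation converges to $\Delta^\circ$ from almost every starting point. For any fixed step $t\in(0,1)$ and almost every starting point, gradient projection converges, and its limit is $\Delta^\circ$ if $F_p\circ\tau$ is differentiable at that limit.*

*(c) If also $d\ge(2/\sigma)^{C_1}(n\log n)^{2/3}$, then $\Delta^\circ$ is the only constrained stationary point. Variable alternation and gradient projection, with exact line search or a fixed step, converge to $\Delta^\circ$ from every starting point, however the $B^k$ are chosen.*

*Whenever one of these methods converges to $\Delta^\circ$, the convergence is eventually linear.*

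For fixed $\sigma$, the order $d\asymp\log n$ in (a) and (b) cannot be reduced. If $d\le\frac12\log n$, then with high probability some point has no observed distance.

Section 2 studies projection into $\mathcal A$. Section 3 contains the main argument, which shows that stationarity itself supplies the control of long rows that is usually imposed by a penalty. Section 4 proves (b) and (c). Section 5 proves an extension of (a) to bound constraints, and Section 6 discusses what remains open.

## 2 Projection into the Set of Completions

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$ that does not depend on $C_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in everything else. For example, $\sigma^{-2}d^{-1/56}\log d=o(1)$. Throughout, $C_0$ is sufficiently large.

Let $A=[a_{ij}]$ be the adjacency matrix of $E$, with $a_{ii}=1$. For index sets $U$ and $W$, let $e(U,W)=\sum_{i\in U,j\in W}a_{ij}$. Let $\Gamma(H)$ consist of $H$ and its neighbors. Randomness enters only through the following lemma.

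**Lemma 1** *With probability at least $1-1/n$, the following hold.*

*(G1) For every $i$,*
$$\Big|\sum_ja_{ij}-d\Big|+\Big|\sum_ja_{ij}y_j\Big|+\Big\|\sum_ja_{ij}y_jy_j'-qY'Y\Big\|_{\rm op}=o(1)\sigma d.$$

*(G2) $\|A-q\mathbf 1\mathbf 1'\|_{\rm op}\lesssim\sqrt d$.*

*(G3) For all $U,W$ and all $\gamma\in(0,1]$,*
$$\big|e(U,W)-q|U||W|\big|\lesssim\gamma q|U||W|+\gamma^{-1}(|U|+|W|)\log d.$$

*(G4) For all disjoint $H,W$,*
$$e(\Gamma(H),W)\lesssim qd|H||W|+\sqrt d\,(|H|+|W|).$$

**Proof:** Apply the matrix Bernstein inequality (Tropp, 2012) to the outer products of the vectors $(1,y_j)$. With probability $1-O(n^{-2})$, all deviations in (G1) are $O(\sqrt{d\log n})$, which suffices. The bound (G2) holds with probability $1-n^{-2}$ whenever $d\ge\log n$ (Lei and Rinaldo, 2015, Theorem 5.2).

Let $1\le k\le n$, and let $\eta$ be a sum of independent variables in $[0,2]$ with mean $\bar\eta\le2d^2k^2/n$. For a sufficiently large absolute $C$,
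$$\Pr\left\{|\eta-\bar\eta|>C\big(\sqrt{\bar\eta k\log d}+k\log d\big)\right\}\le2\left(\frac{k}{en}\right)^{5k}.$$
If $k\ge n/d^4$, then this is Bernstein's inequality. Otherwise $\bar\eta\le2k\sqrt{k/n}$, so the lower tail is empty, and we use Chernoff's bound $\Pr\{\eta\ge s\}\le(e\bar\eta/s)^{s/2}$ with $s=Ck$.

There are at most $(en/k)^{2k}$ pairs of sets whose larger member has size $k$. A union bound over all pairs therefore costs $O(n^{-2})$. Apart from at most $k$ diagonal terms, $e(U,W)$ is a sum of the stated kind. This gives (G3).

For (G4), condition on the pairs that meet $H$. This determines $\Gamma(H)$, and by (G1) we need only consider $|\Gamma(H)|\le2d|H|$. Apart from diagonal terms, $e(\Gamma(H)\setminus H,W)$ is then a sum of the stated kind with mean at most $2qd|H||W|$. The remaining term $e(H,W)$ is bounded by (G2). □

From now on we assume (G1)–(G4). By (G2), any vectors $f_i,g_i$ in a Euclidean space satisfy
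$$\Big|\sum_{i,j}(a_{ij}-q)\,f_i\cdot g_j\Big|\lesssim\Big(d\sum_i|f_i|^2\sum_j|g_j|^2\Big)^{1/2}. \tag{3}$$
We apply (3) to tensor products, as did Bhojanapalli and Jain (2014) and Chen and Li (2019). We also have $\|AV\|\lesssim\sqrt d\,\|V\|$ for centered $V$.

Next, suppose that $g\in\Re^n$ and $\|g\|_\infty\le m$. Integrating (G3) over the level sets of the positive and negative parts of $g$ gives
$$|g'(A-q\mathbf 1\mathbf 1')g|\lesssim\gamma q\|g\|_1^2+\gamma^{-1}m\|g\|_1\log d.$$
Let $V$ be $n\times p$ with $|v_i|^2\le m$, and sum over the $p^2$ vectors $g=(v_{ia}v_{ib})_i$. These satisfy $\sum\|g\|_1^2\le\|V\|^4\le p\|VV'\|^2$ and $\sum\|g\|_1\le p\|V\|^2$. Hence
$$\|A*VV'\|^2\ge(1-C\gamma p)\,q\|VV'\|^2-C\gamma^{-1}pm\|V\|^2\log d. \tag{4}$$

Let $\mathcal L$ be the span of the matrices $(e_i-e_j)(e_i-e_j)'$ for $ij\in E$. It consists of the matrices in $\mathcal S$ that vanish wherever $A$ does. Let $P$ denote orthogonal projection of the symmetric matrices into $\mathcal L$. Then
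$$\mathcal A=\{T\in\mathcal S:P(T-B^\circ)=0\},\qquad P_{\mathcal A}B=B-P(B-B^\circ)\quad(B\in\mathcal S).$$
Notice that $\|PZ\|\le\|A*Z\|$.

**Lemma 2** *For symmetric $Z$, let $r(Z)=(A*Z)\mathbf 1$ and $c(Z)=(\mathrm{diag}(A\mathbf 1)+A)^{-1}r(Z)$. Then $\|c(Z)\|_s\lesssim\|r(Z)\|_s/d$ for $s=4/3,2,4$. Moreover, for symmetric $\tilde Z$,*
$$PZ=A*\big(Z-c(Z)\mathbf 1'-\mathbf 1c(Z)'\big),\qquad\langle PZ,\tilde Z\rangle=\langle A*Z,\tilde Z\rangle-2c(Z)'r(\tilde Z). \tag{5}$$

**Proof:** The matrix $A-q\mathbf 1\mathbf 1'$ has norm $O(d)$ on $\ell^1$ and $\ell^\infty$. By (G2) and Riesz–Thorin interpolation, its norm on $\ell^s$ is $O(d^{3/4})$. Thus $\mathrm{diag}(A\mathbf 1)+A$ differs from $d(I+\mathbf 1\mathbf 1'/n)$ by an operator of norm $o(1)d$ on $\ell^s$, so its inverse has norm $O(1/d)$.

The proposed matrix $PZ$ has zero row sums and hence lies in $\mathcal L$. Its difference from $Z$ is orthogonal to $\mathcal L$. This proves (5). □

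**Lemma 3** *Every centered $V$ satisfies $\sum_i|v_i|^4\lesssim\|P(VV')\|^2$.*

**Proof:** Let $\mu_s=\sum|v_i|^s$ and $W=P(VV')$. For $ij\in E$ we have $|v_i-v_j|^2=w_{ii}+w_{jj}-2w_{ij}$. Therefore
$$\mathcal E:=d^{-1}\sum a_{ij}|v_i-v_j|^4\lesssim\|W\|^2.$$
By (G1) and (G2), any family $g_i$ with mean $\bar g$ satisfies $\sum|g_i-\bar g|^2\lesssim d^{-1}\sum a_{ij}|g_i-g_j|^2$. Take first $g_i=v_i$ and then $g_i=|v_i|^2$. Cauchy–Schwarz gives $\mu_2\lesssim\sqrt{n\mathcal E}$ and $\mu_4-\mu_2^2/n\lesssim\sqrt{\mathcal E\mu_4}$. Hence $\mu_4\lesssim\mathcal E$. □

## 3 Stationary Configurations

Eliminating the missing entries leaves a function of the configuration. To prepare for Section 5, we allow a symmetric error matrix $\Xi$ with $|\xi_{ij}|\le\epsilon\le1$ and define
$$f(X)=\|S\|^2,\qquad S=P(XX'-YY'-\Xi).$$
The configuration $X$ is stationary for $f$ if and only if $SX=0$.

**Definition 3** *A configuration $X$ is aligned if it is centered and $Y'X$ is symmetric and positive semidefinite.*

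Any centered $X$ can be aligned by an orthogonal transformation. If $X$ is aligned, then $\|X-Y\|\le\|X-YO\|$ for every orthogonal $O$. We write
$$V=X-Y,\qquad\mu_s=\sum_i|v_i|^s,\qquad N=YV'+VY',\qquad Q=VV',$$
and $Z=XX'-YY'=N+Q$. *Throughout this section, $X$ is aligned and stationary, and*
$$\mu_2>C_0\epsilon^2n/\sigma^2. \tag{6}$$
For exact data, (6) says only that $X\ne Y$. In general, it implies $\|P\Xi\|^2=o(1)\sigma^2d\mu_2$.

### 3.1 Fourth Moments

We have $\|PN\|^2\le\|A*N\|^2\lesssim d\mu_2$. Because $XV'+VX'=N+2Q$, stationarity gives
$$\langle P(N+Q-\Xi),N+2Q\rangle=0, \tag{7}$$
whence $\|PQ\|\lesssim\|PN\|+\|P\Xi\|$. Similarly, $\langle S,XX'\rangle=0$ gives $\|P(XX')\|\le\|P(YY'+\Xi)\|\lesssim\sqrt{dn}$. Applying Lemma 3 to $V$ and to $X$, we obtain
$$\|PN\|^2+\|PQ\|^2\lesssim d\mu_2,\qquad\|S\|^2\lesssim dn,\qquad\mu_4\lesssim d\min(\mu_2,n). \tag{8}$$
The row sums are $r_i(N)=v_i\cdot(AY)_i+y_i\cdot(AV)_i$ and $r_i(Q)=v_i\cdot(AV)_i$. The degree bound and Hölder's inequality give
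$$\|r(N)\|_s\lesssim d\mu_s^{1/s}\quad(s=2,4),\qquad\|r(Q)\|_{4/3}\lesssim\mu_4^{1/4}(d\mu_2)^{1/2}. \tag{9}$$

The bound $\mu_4\lesssim d\mu_2$ just fails to make the sampling errors in Section 3.2 negligible. The next lemma improves it by a power of $d$.

**Lemma 4** $\mu_4\lesssim d^{13/14}\mu_2$.

**Proof:** Let $c=c(Z-\Xi)$, so that $s_{ij}=a_{ij}(x_i\cdot x_j-y_i\cdot y_j-\xi_{ij}-c_i-c_j)$. Since $SX=0$ and $S\mathbf 1=0$, each row satisfies
$$\sum_js_{ij}^2=-\sum_js_{ij}\,(y_i\cdot y_j+\xi_{ij}+c_j). \tag{10}$$
We will sum (10) over a set of rows chosen so that the large $c_j$ cancel.

Write $c=c^{(1)}+c^{(2)}$, where $c^{(1)}=c(N-\Xi)$ and $c^{(2)}=c(Q)$. By Lemma 2, (6), (8), and (9),
$$\sum_j|c^{(1)}_j|^2\lesssim\mu_2,\qquad\sum_j|c^{(2)}_j|^{4/3}\lesssim d^{-1/3}\mu_2.$$
Set $K=d^{1/14}$, $h=K^3\sqrt d$, and $H=\{j:|c_j|>h\}$. Let $b_j=c_j^2$ for $j\notin H$ and $b_j=0$ for $j\in H$. Then $b_j\lesssim|c_j^{(1)}|^2+h^{2/3}|c_j^{(2)}|^{4/3}$. This estimate and Markov's inequality give
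$$\|b\|_1\lesssim K^2\mu_2,\qquad|H|\lesssim\frac{\mu_2}{K^4d}.$$
Let $U_0=\{i:|v_i|^2>d/K^2\}$ and $U=U_0\cup\Gamma(H)$. Then $|U_0|\le K^2\mu_2/d$ and $|U|\lesssim\mu_2/K^4$.

If $j\in H$, then column $j$ of $S$ is supported in $U$, so $\sum_{i\in U}s_{ij}c_j=0$. Summing (10) over $i\in U$ and applying Cauchy–Schwarz therefore gives
$$\sum_{i\in U}\sum_js_{ij}^2\lesssim d|U|+\sum_{i\in U}(Ab)_i.$$
By (G4),
$$\begin{aligned}\sum_{i\in\Gamma(H)}(Ab)_i&=\int_0^{h^2}e\big(\Gamma(H),\{j:b_j>t\}\big)\,dt\\&\lesssim(qd|H|+\sqrt d)\|b\|_1+\sqrt d\,|H|h^2\lesssim\frac{q\mu_2^2}{K^2}+K^2\sqrt d\,\mu_2.\end{aligned}$$
By (G2),
$$\sum_{i\in U_0}(Ab)_i\lesssim q|U_0|\|b\|_1+h\big(d|U_0|\|b\|_1\big)^{1/2}\lesssim\frac{qK^4\mu_2^2}{d}+K^5\sqrt d\,\mu_2.$$
Because $K^7=\sqrt d$, these estimates yield
$$\sum_{i\in U_0}s_{ii}^2\lesssim dK^{-2}\mu_2(1+\mu_2/n).$$

Now $s_{ii}=|v_i|^2+2v_i\cdot y_i-\xi_{ii}-2c_i$, so $|v_i|^4\lesssim s_{ii}^2+c_i^2$ for $i\in U_0$. Also, $r_i(Q)^2\lesssim d|v_i|^2\sum_ja_{ij}|v_j|^2$, so (3) and Lemma 2 give
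$$\|c\|_2^2\lesssim\mu_2+\mu_2^2/n+\mu_4/\sqrt d.$$
The indices outside $U_0$ contribute at most $dK^{-2}\mu_2$ to $\mu_4$. Absorbing the term $\mu_4/\sqrt d$, we conclude that
$$\mu_4\lesssim dK^{-2}\mu_2(1+\mu_2/n).$$
This proves the lemma if $\mu_2\le Kn$. Otherwise, (8) gives $\mu_4\lesssim dn\le d\mu_2/K$. □

### 3.2 Negative Curvature

**Lemma 5** *The following estimates hold. The first holds for every centered $V$, without stationarity.*
$$\|PN\|^2=q\|N\|^2+o(1)\sigma d\mu_2, \tag{11}$$
$$\langle PN,Q\rangle=q\langle N,Q\rangle+o(1)\sigma d\mu_2, \tag{12}$$
$$\|PQ\|^2\ge(1-o(1))\,q\|Q\|^2-o(1)\sigma d\mu_2. \tag{13}$$

**Proof:** We have
$$\|A*N\|^2=2\sum a_{ij}(v_i\cdot y_j)^2+2\sum a_{ij}(v_i\otimes y_i)\cdot(y_j\otimes v_j).$$
Replacing $a_{ij}$ with $q$ changes the first sum by $o(1)\sigma d\mu_2$, by (G1). It changes the second by $O(\sqrt d\,\mu_2)$, by (3). Moreover, $\|r(N)\|_2\lesssim(o(1)\sigma d+\sqrt d)\sqrt{\mu_2}$. Thus (11) follows from Lemma 2.

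Next, $\langle A*N,Q\rangle=2\sum a_{ij}(v_i\otimes v_i)\cdot(y_j\otimes v_j)$ differs from $q\langle N,Q\rangle$ by $O(\sqrt{d\mu_2\mu_4})$. By (9), the same bound applies to $\|c(N)\|_4\|r(Q)\|_{4/3}$. By Lemma 4, this bound is $O(d^{27/28}\mu_2)$, which proves (12).

For (13), let $m=d^{27/28}$ and $J_0=\{i:|v_i|^2>m\}$. By (8), $|J_0|\le\mu_4/m^2=o(1)n$. Enlarge $J_0$ by adding, one at a time, indices that have at least $d/4$ neighbors in the current set. If the current set $J$ reached size $2|J_0|>0$, then we would have $e(J,J)\ge d|J|/8$, contrary to (G2). Hence the final set $J$ satisfies $|J|\le2|J_0|$, and
$$\nu:=\sum_{i\in J}|v_i|^2\le2\mu_4/m\lesssim d^{-1/28}\mu_2,\qquad m|J|\lesssim\mu_2.$$
Every index outside $J$ has at least $d/2$ neighbors outside $J$.

Let $\tilde V$ be $V$ with the rows in $J$ set to zero, let $\tilde Q=\tilde V\tilde V'$, and let $c=c(Q)$. Discard the entries of $PQ$ whose row or column is in $J$. Using (G2), we get
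$$\|PQ\|^2\ge\|A*\tilde Q\|^2-4\sum_{i\notin J}c_ir_i(\tilde Q)+\frac d2\sum_{i\notin J}c_i^2\ge\|A*\tilde Q\|^2-\frac8d\|r(\tilde Q)\|_2^2.$$
Since $V$ is centered, $|\tilde V'\mathbf 1|^2\le|J|\nu$. Therefore
$$d^{-1}\|r(\tilde Q)\|_2^2\le md^{-1}\|A\tilde V\|^2\lesssim m\mu_2+qm|J|\nu\lesssim m\mu_2+q\nu\mu_2.$$
Also, $\|\tilde Q\|^2=\|\tilde V'\tilde V\|^2\ge\|Q\|^2-2\nu\mu_2$, and $\mu_2^2\le p\|Q\|^2$. Applying (4) to $\tilde V$ with $\gamma=d^{-1/56}$ now gives
$$\|PQ\|^2\ge(1-Cpd^{-1/56})\,q\|Q\|^2-Cp\,d^{55/56}\mu_2\log d.$$
Because $p\le1/\sigma$, this proves (13). □

We can now test $f$ in the direction $V$. This choice of direction, and the inequalities (14) below, are taken from Ge, Jin, and Zheng (2017).

**Theorem 3** *If $X$ is aligned and stationary and satisfies (6), then $t\mapsto f(X+tV)$ has a negative second derivative at $0$. If also $\Xi=0$, then*
$$\sigma n/8\le\mu_2\lesssim pn,\qquad f(X)\ge\sigma^2dn/48.$$

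**Proof:** Let $\Sigma=Y'Y$, $G=V'V$, and $R=Y'V$. By alignment, $R$ is symmetric and $\langle R+\Sigma,G\rangle\ge0$. We have $\|Q\|=\|G\|$, $\langle N,Q\rangle=2\langle R,G\rangle$, and
$$\|N\|^2=2\|R\|^2+2\langle\Sigma,G\rangle\ge2\sigma n\mu_2.$$
Consequently,
$$\begin{aligned}\|Z\|^2&=\tfrac12\|G\|^2+\tfrac12\|G+2R\|^2+2\langle R+\Sigma,G\rangle\\&=\|G+\sqrt2R\|^2+(4-2\sqrt2)\langle R+\Sigma,G\rangle+(2\sqrt2-2)\langle\Sigma,G\rangle.\end{aligned}$$
It follows that
$$\|Q\|^2\le2\|Z\|^2,\qquad\|Z\|^2\ge0.8\,\sigma n\mu_2. \tag{14}$$
Lemma 5 and (14) give
$$\begin{aligned}3\|PZ\|^2-\|PQ\|^2&=3\|PN\|^2+6\langle PN,Q\rangle+2\|PQ\|^2\\&\ge q\big(3\|Z\|^2-(1+o(1))\|Q\|^2\big)-o(1)\sigma d\mu_2\ \ge\ \sigma d\mu_2/2.\end{aligned} \tag{15}$$
The coefficient of $t^2$ in $f(X+tV)$ is $\|P(Z+Q)\|^2+2\langle S,Q\rangle$. Subtracting $4\langle S,Z+Q\rangle$, which vanishes by (7), we can write it as
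$$\|PQ\|^2-3\|PZ\|^2+\langle P\Xi,4Z+2Q\rangle.$$
The last term is $o(1)\sigma d\mu_2$ by (8). Thus the coefficient is negative by (15).

Now let $\Xi=0$. By (7), $\|PN\|^2+3\langle PN,Q\rangle\le0$. Hence (11) and (12) give $\|N\|\le4\|Q\|\le4\mu_2$, so $\mu_2\ge\sigma n/8$. The lower bound on $f(X)=\|PZ\|^2$ follows from (15). Finally, (8) and (13) give $q\mu_2^2/p\le q\|Q\|^2\lesssim d\mu_2$. □

### 3.3 Flatness

Theorem 3 permits saddle points. We now show that, for denser samples, every saddle point is nearly flat in some direction. In Section 4, such points will be excluded by (1). We write $\lesssim_\sigma$ when the implied factor is at most $(2/\sigma)^C$ for an absolute $C$.

**Theorem 4** *Suppose that $\Xi=0$ and $d\ge n^{2/3}$. If $X\ne Y$ is aligned and stationary, then*
$$\lambda_p(X'X)\lesssim_\sigma\rho_0:=\frac{n\log d}{\sqrt d}.$$

**Proof:** We first bound $\ell=\max_i|x_i|^2$. Theorem 3 gives $\|X\|^2\lesssim_\sigma n$. Since $r_i(Z)=x_i\cdot(AX)_i-y_i\cdot(AY)_i$, the vector $c=c(Z)$ satisfies
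$$\|c\|_2^2\lesssim_\sigma(1+\ell)n/d\le(1+\ell)\sqrt d.$$
By (10), $s_{ii}^2\lesssim d+\|c\|_2^2$. Since $s_{ii}=|x_i|^2-|y_i|^2-2c_i$, we get $\ell^2\lesssim_\sigma d+\ell\sqrt d$. Thus $\ell\lesssim_\sigma\sqrt d$.

Next write $X=YM+W$ with $Y'W=0$. Then $W$ is centered, $\|M\|\lesssim_\sigma1$, and $|w_i|^2\lesssim_\sigma\sqrt d$. Let $\hat W=WM'$, $\rho=\|W\|^2$, and $\omega=\|\hat W\|^2$. The matrix $Z$ is the sum of the mutually orthogonal matrices
$$Z_0=Y(MM'-I)Y',\qquad Z_1=Y\hat W'+\hat WY',\qquad Z_2=WW'.$$
Their row sums satisfy
$$\|r(Z_0)\|_2\lesssim_\sigma\sqrt{dn},\qquad\|r(Z_1)\|_2\lesssim d\sqrt\omega,\qquad\|r(Z_2)\|_2\lesssim_\sigma d^{3/4}\sqrt\rho.$$
By orthogonality, (3), and Lemma 2,
$$\begin{aligned}|\langle PZ_0,Z_1\rangle|&\lesssim_\sigma\sqrt{dn\omega},\\|\langle PZ_0,Z_2\rangle|&\lesssim_\sigma n+\sqrt d\,\rho,\\|\langle PZ_1,Z_2\rangle|&\lesssim_\sigma d^{3/4}\sqrt{\omega\rho}.\end{aligned}$$
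For the last estimate, we used $f_i=\hat w_i\otimes w_i$ and $g_j=y_j\otimes w_j$ in (3).

Stationarity in the direction $W$ says that $\langle PZ,Z_1+2Z_2\rangle=0$. Also, (11) gives $\|PZ_1\|^2\ge\sigma d\omega$. Expanding the former identity and absorbing the terms in $\omega$ by the arithmetic-geometric mean inequality, we obtain
$$\|PZ_1\|^2+\|PZ_2\|^2\lesssim_\sigma n+\sqrt d\,\rho.$$
On the other hand, apply (4) to $W$ with $\gamma$ a small multiple of $1/p$. With Lemma 2 and $\rho^2\le p\|Z_2\|^2$, this gives $q\rho^2\lesssim_\sigma\|PZ_2\|^2+\sqrt d\,\rho\log d$. Hence
$$\rho\lesssim_\sigma\rho_0,\qquad\|S-PZ_0\|^2\lesssim_\sigma n\log d. \tag{16}$$

Finally, let $g$ be a singular value of $M$, with unit vectors $a,b$ such that $Mb=ga$ and $M'a=gb$. Set $u=nY\Sigma^{-1}a$, whose entries have magnitude at most $1/\sigma$. Then
$$0=u'SXb=g\,u'SYa+u'SWb.$$
By (8),
$$|u'SWb|\le\|S\|\,\|A*u(Wb)'\|\lesssim_\sigma d\sqrt{n\rho_0}.$$
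By (16), replacing $S$ with $PZ_0$ in $u'SYa$ causes an error $\lesssim_\sigma n\sqrt{d\log d}$. By (3) and Lemma 2, replacing $PZ_0$ with $qZ_0$ causes a further error $\lesssim_\sigma n\sqrt d$. Because $q\,u'Z_0Ya=d(g^2-1)a'\Sigma a$, we conclude that
$$g|g^2-1|\lesssim_\sigma\sqrt{\rho_0/n}.$$

If some singular value satisfies $g\le1/2$, then
$$\lambda_p(X'X)\le|Xb|^2\le ng^2+\rho\lesssim_\sigma\rho_0.$$
Otherwise every singular value satisfies $|g-1|\lesssim_\sigma\sqrt{\rho_0/n}$, so $\|X-YO\|^2\lesssim_\sigma\rho_0$ for some orthogonal $O$. Alignment and Theorem 3 then give $\sigma n/8\le\mu_2\lesssim_\sigma\rho_0$. Thus $\lambda_p(X'X)\le\|X\|^2\lesssim_\sigma n\lesssim_\sigma\rho_0$ in this case too. □

## 4 Optimization by Variable Alternation and Variable Reduction

In this section $\Xi=0$. We treat the three methods together. Let
$$g(T,B)=\|T-B\|^2+\theta\|P(T-B^\circ)\|^2,\qquad\varphi(T)=\min_{B\in\Omega_n(p)}g(T,B).$$
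Each method has the form $T^{k+1}=T^k-t\nabla g(T^k,B^k)$. Here the gradient is taken with respect to $T$, on an affine space $\mathcal V$ equipped with an inner product $(\cdot,\cdot)$ and norm $|\cdot|$. The table lists these data and the constant Hessian $\mathcal H$ of $g(\cdot,B)$.

| Method | $\mathcal V$ | $\theta$ | Inner product | $\mathcal H$ | Step |
|---|---|---|---|---|---|
| Variable alternation | $\mathcal A$ | $0$ | Frobenius | $2I$ | $1/2$ |
| Gradient projection | $\mathcal A$ | $0$ | Euclidean in $(\delta_{ij})_{i>j}$ | $\preceq I$ | $t_k$ |
| Damped alternation | $\mathcal S$ | $\beta/(1-\beta)$ | $\langle\cdot,(I+\theta P)\cdot\rangle$ | $2I$ | $\alpha/2$ |

The second row uses $\|\tau(\Delta)\|^2\le\frac12\sum_{i>j}\delta_{ij}^2$, and the third uses $(I+\theta P)^{-1}=I-\beta P$. For the first two methods we set $\beta=1$. In all cases, if $B=XX'$ is centered, then $g(\cdot,B)$ has minimum value $\beta f(X)$ on $\mathcal V$, attained only at
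$$T=B-\beta P(B-B^\circ). \tag{17}$$

**Definition 4** *A matrix $T\in\mathcal V$ is a fixed point if (17) holds for some $B\in\Pi(T)$.*

Every constrained stationary point of Problem (2) gives a fixed point with $\beta=1$. At any fixed point, write $B=XX'$ with $X$ aligned. By (1), $SX=0$. If $T\ne B^\circ$, then $X\ne Y$, so Theorem 3 and (1) give
$$\beta\sigma^2dn/48\le\beta f(X)=-\beta\langle S,B^\circ\rangle=\langle T-B,B^\circ\rangle\le n\lambda_p(B). \tag{18}$$

**Lemma 6** *Every sequence generated by these methods is bounded, and its accumulation points are fixed points. If $B^\circ$ is an accumulation point, then the sequence converges to $B^\circ$, eventually at a linear rate.*

**Proof:** If $XX'\in\Pi(T)$, then $\varphi(T)\ge\beta f(X)$ and $\varphi(T)\ge\|T-XX'\|^2$. By Lemma 3, the level sets of $\varphi$ are compact. For a fixed step we have $t\mathcal H\preceq I$, so
$$\varphi(T^{k+1})\le g(T^{k+1},B^k)\le\varphi(T^k)-\frac t2|\nabla g(T^k,B^k)|^2. \tag{19}$$
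Exact line search decreases $\varphi$ at least as much as the step $t=1/2$. Thus the gradients tend to zero. Since $\Pi$ is locally bounded and has a closed graph, every accumulation point is fixed.

If $B^\circ$ is an accumulation point, then $\varphi(T^k)\to0$. By (18), there is no other accumulation point. Near $B^\circ$ the map $\Pi$ is analytic, and for $W\in\mathcal S$,
$$F_p(B^\circ+W)=\mathrm{dist}(W,\mathcal T)^2+O(\|W\|^3).$$
Here $\mathcal T$ is the tangent space, consisting of the matrices $N=YV'+VY'$ with $V$ centered and $Y'V$ symmetric. For such matrices $\|N\|^2\ge2\sigma n\|V\|^2$, so (11) gives
$$\|PN\|^2=(1+o(1))\,q\|N\|^2. \tag{20}$$
In particular, $\mathcal T\cap\ker P=\{0\}$. Hence the Hessian of $\varphi$ on $\mathcal V$ is positive definite at $B^\circ$, and (19) gives linear convergence. □

**Proof of Theorem 2(c):** Consider a fixed point other than $B^\circ$, with $\beta=1$. By (18) and Theorem 4, $d^{3/2}\lesssim_\sigma n\log d$. This is impossible if $C_1$ is sufficiently large. Thus $B^\circ$ is the only fixed point, and Lemma 6 applies. □

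**Proof of Theorem 2(b):** For both methods, $t\mathcal H\preceq(1-\kappa)I$ for some $\kappa>0$.

*Null sets.* Let $B\in\Pi(T)$ and $\tilde B\in\Pi(\tilde T)$. Adding the two nearest-point inequalities gives $\langle B-\tilde B,T-\tilde T\rangle\ge0$. The corresponding successors therefore satisfy
$$(T^+-\tilde T^+,T-\tilde T)\ge\kappa|T-\tilde T|^2. \tag{21}$$
Thus an iterate is a Lipschitz function of its successor. It follows that the starting points from which some trajectory meets a given null set form a null set.

*Convergence.* Because $\varphi$ is locally Lipschitz, we may now assume that it is differentiable on $\mathcal V$ at every iterate. Then $\nabla\varphi(T^k)=\nabla g(T^k,B^k)$. Let $T^*$ be an accumulation point, and put $\varphi_k=\varphi(T^k)-\varphi(T^*)\ge0$. If some $\varphi_k$ vanishes, then the sequence is eventually constant by (19).

Otherwise we use the standard Łojasiewicz argument. Since $\varphi$ is continuous and semialgebraic, there exist $\chi\in[0,1)$ and $L>0$ such that $\varphi_k^\chi\le L|\nabla\varphi(T^k)|$ whenever $T^k$ is near $T^*$ (Bolte, Daniilidis, and Lewis, 2007). For these $k$, (19) and concavity give
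$$|T^{k+1}-T^k|\le\frac{2L}{1-\chi}\left(\varphi_k^{1-\chi}-\varphi_{k+1}^{1-\chi}\right).$$
The right side telescopes. Hence a tail that starts sufficiently near $T^*$ remains near it and has finite length, so $T^k\to T^*$.

It remains to exclude other limits than $B^\circ$. Let $T^*\ne B^\circ$ be a fixed point, with $B=XX'$ as above. By (18), $\lambda_p(T^*)>0$. In each of the following two cases, we find a neighborhood of $T^*$ in which only a null set of points can remain forever.

*No tie.* Suppose that $\lambda_p(T^*)>\lambda_{p+1}(T^*)$. Near $T^*$, the iteration is an analytic map $\Phi$ with derivative $I-t\nabla^2\varphi$, which is invertible by (21). Let $X_s=X+sV$, and define $T_s$ from $X_sX_s'$ by (17). Then $\varphi(T_s)\le\beta f(X_s)$, with equality at $s=0$. By Theorem 3, $\nabla^2\varphi(T^*)$ has a negative eigenvalue, so $D\Phi(T^*)$ has an eigenvalue greater than one.

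We now use the center-stable manifold theorem (Shub, 1987, Theorem III.7), as did Lee et al. (2019). It states that the points whose trajectories remain near such a fixed point of a local diffeomorphism lie in a submanifold of positive codimension.

*A tie, for damped alternation.* Suppose that $\lambda_p(T^*)=\lambda_{p+1}(T^*)$. The matrices near $T^*$ that have such a tie form a null subset of $\mathcal S$. At any other nearby $T$, with eigenvalues $\lambda_i$ and eigenvectors $u_i$, we have
$$D\Phi=(1-\alpha)I+\alpha(I-\beta P)D\Pi.$$
Rotating $u_p$ toward $u_{p+1}$ shows that $u_pu_{p+1}'+u_{p+1}u_p'$ is an eigenvector of $D\Pi$ with eigenvalue $\lambda_p/(\lambda_p-\lambda_{p+1})$. Since $I-\beta P$ is invertible, the norm of $D\Phi$ tends to infinity as $T\to T^*$. By (21), all singular values of $D\Phi$ are at least $\kappa$. Hence $|\det D\Phi|\ge2$ away from the ties in some open ball about $T^*$.

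Let $\mathcal K$ be the Borel set of points whose trajectories remain in this ball and avoid the ties. The map $\Phi$ is injective and $\Phi(\mathcal K)\subseteq\mathcal K$. Therefore $\mathrm{vol}(\mathcal K)\ge2\,\mathrm{vol}(\mathcal K)$, and $\mathcal K$ is null. The points whose trajectories meet the ties also form a null set.

Countably many of these neighborhoods cover the fixed points treated in the two cases. By the first step, almost no starting point yields convergence to any of them. For damped alternation, this excludes every limit but $B^\circ$. For gradient projection, differentiability of $F_p\circ\tau$ at the limit forces $\Pi(T^*)$ to be a singleton, because $\nabla F_p(T^*)=2(T^*-B)$ for every $B\in\Pi(T^*)$. A tie at a positive eigenvalue is then impossible, so the first case suffices. □

## 5 Bound Constraints

In applications, the observed distances are often known only to lie in intervals. The next result allows those intervals to be chosen after $E$ has been drawn. Theorem 2(a) is the case $\epsilon=0$.

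**Theorem 5** *Suppose that Assumption 1 and (G1)–(G4) hold, and let $0\le\epsilon\le1$. For each $ij\in E$, let $[l_{ij},u_{ij}]\subseteq[\delta^\circ_{ij}-\epsilon,\delta^\circ_{ij}+\epsilon]$. Let $\Delta$ be any local minimizer of $F_p\circ\tau$ over the hollow symmetric matrices that satisfy $l_{ij}\le\delta_{ij}\le u_{ij}$ for $ij\in E$. If $X$ is aligned and $XX'\in\Pi(\tau(\Delta))$, then*
$$\frac1n\|X-Y\|^2\le C_0\,\epsilon^2/\sigma^2.$$
*If $\epsilon=0$, then $\Delta=\Delta^\circ$.*

**Proof:** Set $\xi_{ij}=(\delta^\circ_{ij}-\delta_{ij})/2$ on $E$ and $\xi_{ij}=0$ elsewhere. All hollow symmetric matrices that agree with $\Delta$ on $E$ are feasible. Hence $T=\tau(\Delta)$ is a local minimizer of $F_p$ on
$$\mathcal A_\Xi=\{\tilde T\in\mathcal S:P(\tilde T-B^\circ-\Xi)=0\}.$$
We have $F_p(\tilde T)\le\|\tilde T-XX'\|^2$, with equality at $T$. Thus $T$ is the projection of $XX'$ into $\mathcal A_\Xi$, and $F_p(T)=f(X)$.

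If $\tilde X$ is centered and near $X$, then the projection $\tilde T$ of $\tilde X\tilde X'$ is near $T$. Therefore $f(\tilde X)\ge F_p(\tilde T)\ge f(X)$. Because $f$ is invariant under translations, $X$ is a local minimizer of $f$. By Theorem 3, inequality (6) must fail. If $\epsilon=0$, then $X=Y$ and $T=P_{\mathcal A}B^\circ=B^\circ$. □

## 6 Discussion

Two features of the strain criterion account for these results. First, the residual $S$ includes the diagonal and has zero row sums. The diagonal detects long rows, and the zero row sums produce the cancellation in Lemma 4. Second, the spectral step solves its subproblem globally. The resulting inequality in (1) is stronger than stationarity of the configuration, and for denser samples it removes every saddle point.

The analysis also quantifies, for random samples, the slow convergence of alternation that Trosset (2002) reported. The derivative of variable alternation at $B^\circ$ is the product of the projections into $\mathcal T$ and $\ker P$. By (20), its spectral radius is $1-(1+o(1))q$.

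Several questions remain open. We have not bounded the number of iterations that precede linear convergence. The powers of $\sigma$ have not been optimized, and we do not know if the exponent $2/3$ in Theorem 2(c) is necessary. Below that density, our result for gradient projection retains Trosset's differentiability hypothesis, although our result for damped alternation does not. Finally, constraints on the unobserved entries, including nonnegativity, introduce multipliers outside $E$ and are not covered by our proofs.
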